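# Randomized Trust Region Algorithms for Well-Conditioned Nonlinear Equations: The Number of Function Values in Each $p$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ nonlinear equations $F(x)=0$ in $n$ variables when only values of $F$ are available. Suppose that, in a given $p$-norm, the Jacobian is Lipschitz continuous, uniformly invertible, and has condition number at most a known constant $\kappa$. We give a randomized trust region algorithm which, for a sufficiently small difference step, converges to a zero with probability one. Its expected number of function values per iteration is $O(\kappa^2n^{2\theta}\log^3(2n\kappa))$, where $\theta=\min\{1/p,\,1-1/p\}$, and its iteration bound has no explicit dependence on $n$. For the 1-norm and the $\infty$-norm, with $\kappa$ fixed, the cost is thus polylogarithmic in $n$, although no sparsity, symmetry or definiteness is assumed. The exponent $2\theta$ is best possible for every $p$, even for linear systems whose condition number is bounded in terms of $p$ alone. Every deterministic method needs at least $\lfloor\sqrt n\rfloor$ values on some linear system with condition number at most 9.

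**Key words:** nonlinear equations, trust region, derivative-free method, complexity, random preconditioner.

## 1. Introduction

We study the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

when $n$ is large and the Jacobian $J(x)$ is not available. Yuan (1994) analysed trust region algorithms that reduce a norm $\|F(x)\|$. The main examples use the 2-norm (Moré (1978)), the 1-norm (Duff, Nocedal and Reid (1987)) and the $\infty$-norm (Madsen (1975)). In that analysis the Jacobian is given, and one convergence theory covers all three norms. The paper closes by asking for trust region algorithms that work from function values alone, with very large problems in mind. We show that for this question the norm is decisive.

Throughout, $1\le p\le\infty$, and $\|\cdot\|$ denotes the $p$-norm or the induced matrix norm. Suppose that

$$\|J(x)-J(x')\|\le L\|x-x'\|,\qquad \|J(x)^{-1}\|\le 1/\mu,\qquad \|J(x)\|\,\|J(x)^{-1}\|\le\kappa. \tag{1.2}$$

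For a starting point $x_1$, define

$$K=\frac{L\|F(x_1)\|}{\mu^2},\qquad \theta=\min\Big\{\frac1p,\ 1-\frac1p\Big\},\qquad \Lambda=\ln(2n\kappa). \tag{1.3}$$

Globalized Newton methods reach their region of fast convergence in $O(K)$ iterations. For the 2-norm, see Nesterov (2007) and Yudin and Gasnikov (2026). If the Jacobian is replaced by differences, each iteration costs $n$ additional values of $F$.

The usual alternatives do not remove the factor $n$ under (1.2). The method of Brent (1973) still spends of order $n$ values on each new linearization. Newton-Krylov methods (Brown and Saad (1990)) obtain a product $J(x)v$ from one function value, but they have no access to $J(x)^Tv$. GMRES may need $n$ products for the cyclic shift (Nachtigal, Reddy and Trefethen (1992)), whose condition number is one in every $p$-norm. Large savings are known when the derivatives are sparse (Curtis, Powell and Reid (1974), Bandeira, Scheinberg and Vicente (2012)).

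Recent Euclidean lower bounds suggest that the factor $n$ cannot be avoided in general. Dereziński, Epperly and Meyer (2026) prove that of order $n$ products are necessary for perfectly conditioned linear systems if the transpose is unavailable. Xia and Yuan (2026) and Peng, Tang and Jia (2026) prove that a factor $n$ is necessary in high-dimensional smooth minimization from function values.

Our main result is the following. Assume (1.2), with $\kappa$ known and with a sufficiently small difference step. Then a randomized trust region algorithm reduces the residual by a factor $\epsilon\in(0,1)$ with an expected number

$$O\big((K+\Lambda)\,\kappa^2\,n^{2\theta}\Lambda^3+\Lambda\log(1/\epsilon)\big) \tag{1.4}$$

of function values. All constants in $O(\cdot)$ are absolute. For $p=1$ and $p=\infty$ we have $\theta=0$, so the dimension enters (1.4) only through its logarithm. We know of no earlier $o(n)$ bound that assumes only a bounded condition number, even for linear equations.

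We also prove that the power $n^{2\theta}$ is optimal for each $p$, and that deterministic methods need at least $\lfloor\sqrt n\rfloor$ values. Among the $p$-norms, therefore, only the 2-norm forces a cost of order $n$ on well-conditioned systems.

The algorithm does not try to approximate $J$ or $J^{-1}$ in norm. It fits a sparse matrix $P_1$ so that $I-P_1J$ reduces a *random* vector. It then fits $P_2$ to the random error that $P_1$ leaves, and so on. An individual factor $I-P_jJ$ need not be a contraction. However, the norm of a matrix exceeds its typical effect on a Gaussian vector by at most a power of $n$, so a product of $O(\Lambda)$ factors is a contraction.

Several ingredients have precedents. Fitting an inverse to random pairs $(u,Ju)$ is used in matrix probing (Chiu and Demanet (2012)). Wang and Zhang (2003) use several sparse approximate inverses in succession. Adaptive multigrid methods learn from the errors left by the current solver (Brandt, Brannick, Kahl and Livshits (2011)). Greenshtein and Ritov (2004) show that regression under a 1-norm bound predicts well from few samples without sparsity. Our outer iteration is an inexact Newton method of the kind studied by Eisenstat and Walker (1994).

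The algorithm is stated in Section 2, and its linear solver is analysed in Section 3. Global convergence is proved in Section 4. Section 5 treats the local behaviour and derives (1.4), together with a consequence for ill-conditioned systems. The lower bounds are given in Section 6.

## 2. Trust Region Algorithms without Derivatives

Given $\kappa\ge1$, we use the parameters

$$\gamma=\frac1{24\kappa n^\theta},\qquad \ell=\lceil\log_2(64\kappa n^2)\rceil,\qquad m=\Big\lceil\frac{315\ln(16n\ell)}{\gamma^2}\Big\rceil,\qquad \nu=\frac{\gamma}{100\kappa n^4\ell^2}. \tag{2.1}$$

Thus $\ell=O(\Lambda)$, $m=O(\kappa^2n^{2\theta}\Lambda)$ and $\log(1/\nu)=O(\Lambda)$.

### 2.1. The Linear Solver

Let $A$ be a nonsingular $n\times n$ matrix. A continuous map $D:\mathbb R^n\to\mathbb R^n$, not necessarily linear, is called an *approximate product* for $A$ if

$$\|D(v)-Av\|\le\nu\|Av\|\qquad\text{for all }v. \tag{2.2}$$

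Given matrices $P_1,\dots,P_\ell$, we solve $Aw=y$ approximately by the sweep

$$w_0=0,\qquad w_j=w_{j-1}+P_j\big(y-D(w_{j-1})\big),\quad j=1,\dots,\ell. \tag{2.3}$$

The matrices are constructed as follows.

**Algorithm 2.1**

**Step 1** *Set $j:=1$.*

**Step 2** *Form matrices $X,Y\in\mathbb R^{n\times m}$, one column at a time. For each column, draw new independent standard Gaussian vectors $g_1,\dots,g_j\in\mathbb R^n$ and compute*

$$u_1=g_1,\qquad u_{i+1}=2\big(u_i-P_iD(u_i)\big)+g_{i+1},\quad i=1,\dots,j-1. \tag{2.4}$$

*Store $u_j$ in $X$ and $D(u_j)$ in $Y$.*

**Step 3** *Denote the rows of $X$ and $Y$ by $X_a$ and $Y_b$. For $a=1,\dots,n$, let row $a$ of $P_j$ be a solution of*

$$\min_{c\in\mathbb R^n}\ \Big\|X_a-\sum_bc_bY_b\Big\|_1+2\gamma\sum_b|c_b|\,\|Y_b\|_1. \tag{2.5}$$

**Step 4** *If $j=\ell$ then stop. Otherwise set $j:=j+1$ and go to Step 2.*

The algorithm evaluates $D$ exactly $m\ell(\ell+1)/2$ times. Problem (2.5) is a linear program with $m$ equality constraints, whatever the value of $p$. It is feasible and bounded below, and we select a basic solution by any fixed rule. Each row of $P_j$ then has at most $m$ nonzero entries.

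In (2.4), the factor 2 forces the errors to decay geometrically. The added vectors $g_{i+1}$ make the later matrices damp any error that enters in the middle of a sweep.

### 2.2. The Trial Step

We allow a fixed nonsingular right preconditioner $C$. The bound (1.4) is obtained with $C=I$. Let $h>0$ be a difference step, and write $F_k=F(x_k)$ and $J_k=J(x_k)$. Define $D_k(0)=0$ and

$$D_k(v)=\frac{\|Cv\|}{h}\Big[F\Big(x_k+h\frac{Cv}{\|Cv\|}\Big)-F_k\Big],\qquad v\neq0. \tag{2.6}$$

One evaluation of $D_k$ costs at most one function value. The trial step is an approximate Newton step, shortened so that it lies in the trust region.

**Algorithm 2.2**

**Step 1** *Given $x_1$, $C$, $\kappa$, $h$ and $0\le\epsilon<1$, set $P_1=\dots=P_\ell=0$, $\Delta_1=+\infty$ and $k:=1$.*

**Step 2** *If $\|F_k\|\le\epsilon\|F_1\|$ then stop. If the previous trial step was rejected, set $d_k=d_{k-1}$ and go to Step 4.*

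**Step 3** *Compute $w_\ell$ by (2.3) with $D=D_k$ and $y=-F_k$. If*

$$\|F_k+D_k(w_\ell)\|\le\tfrac18\|F_k\|, \tag{2.7}$$

*set $d_k=Cw_\ell$. Otherwise obtain new matrices $P_1,\dots,P_\ell$ from Algorithm 2.1 with $D=D_k$, and repeat Step 3.*

**Step 4** *Set $\alpha_k=\min\{1,\Delta_k/\|d_k\|\}$, $s_k=\alpha_kd_k$ and*

$$r_k=\frac{\|F_k\|-\|F(x_k+s_k)\|}{\alpha_k\|F_k\|}. \tag{2.8}$$

*If $r_k\ge1/2$, accept the step: $x_{k+1}=x_k+s_k$, $\Delta_{k+1}=2\Delta_k$. Otherwise reject it: $x_{k+1}=x_k$, $\Delta_{k+1}=\|s_k\|/2$. Set $k:=k+1$ and go to Step 2.*

The denominator in (2.8) is the reduction that the linear model predicts for the fraction $\alpha_k$ of an exact Newton step.

## 3. Analysis of the Linear Solver

In this section $\|A\|\,\|A^{-1}\|\le\kappa$, and $D$ is an approximate product for $A$. For a matrix $M$ with $n$ rows, let $\rho(M)\in\mathbb R^n$ be the vector of the 2-norms of its rows, and put

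$$N(M)=\|\rho(M)\|.$$

If $g$ is standard Gaussian, then $\rho(M)$ lists the standard deviations of the components of $Mg$. We write $|B|$ for the matrix with entries $|B_{ab}|$. The first inequality below is the classical one of Marcinkiewicz and Zygmund.

**Lemma 3.1** *For every $B\in\mathbb R^{n\times n}$,*

$$N(BM)\le\|B\|\,N(M),\qquad \big\|\,|B|\,\big\|\le n^\theta\|B\|. \tag{3.1}$$

**Proof** For $p<\infty$ we have $\mathbb E\|Mg\|^p=c_pN(M)^p$, where $c_p$ is the $p$th absolute moment of a standard normal variable. Hence the first inequality follows from $\|BMg\|\le\|B\|\,\|Mg\|$. For $p=\infty$ it follows from the triangle inequality.

Every row of $B$ has dual norm at most $\|B\|$. So every component of $|B|v$ is at most $\|B\|\,\|v\|$ in modulus, which gives $\|\,|B|\,\|\le n^{1/p}\|B\|$. The same argument for $B^T$ in the dual norm gives the factor $n^{1-1/p}$. □

For a row vector $z\in\mathbb R^m$, write $\langle z\rangle=\sqrt{\pi/2}\,\|z\|_1/m$. The next lemma is a case of an estimate of Plan and Vershynin (2014).

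**Lemma 3.2** *Let $\zeta_1,\dots,\zeta_{2n}$ be fixed nonzero row vectors of the same dimension. Let $G$ be a matrix with $m$ independent standard Gaussian columns of that dimension. With probability at least $1-1/(4\ell)$, the inequality*

$$\Big|\,\Big\langle\sum_ic_i\zeta_iG\Big\rangle-\Big\|\sum_ic_i\zeta_i\Big\|_2\,\Big|\le\frac\gamma2\sum_i|c_i|\,\|\zeta_i\|_2 \tag{3.2}$$

*holds for all $c\in\mathbb R^{2n}$.*

**Proof** Let $H$ be the convex hull of the vectors $\pm\zeta_i/\|\zeta_i\|_2$, and let

$$Z=\sup_{\zeta\in H}\big|\langle\zeta G\rangle-\|\zeta\|_2\big|.$$

By homogeneity it suffices to show that $Z\le\gamma/2$. We have $\mathbb E\langle\zeta G\rangle=\|\zeta\|_2$. Denote the columns of $G$ by $g^{(s)}$, and let $\sigma_s$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) each contribute a factor 2, so

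$$\mathbb EZ\le\sqrt{\frac\pi2}\,\frac4m\,\mathbb E\sup_{\zeta\in H}\Big|\zeta\sum_{s=1}^m\sigma_sg^{(s)}\Big|\le4\sqrt{\frac{\pi\ln(4n)}m}.$$

The last step holds because the supremum is a maximum of $4n$ centred normal variables of variance $m$.

As a function of $G$, the variable $Z$ has Lipschitz constant $\sqrt{\pi/(2m)}$ in the Frobenius norm. Gaussian concentration gives $\Pr(Z>\mathbb EZ+t)\le e^{-mt^2/\pi}$. We take $t=\sqrt{\pi\ln(4\ell)/m}$. Then, with the stated probability,

$$Z\le5\sqrt{\pi\ln(16n\ell)/m}\le\gamma/2. \qquad\square$$

For the matrices produced by Algorithm 2.1, define

$$E_j=I-P_jA,\qquad M_1=I,\qquad M_{j+1}=\big(\,2E_jM_j\quad I\,\big)\in\mathbb R^{n\times n(j+1)}. \tag{3.3}$$

If products were exact, (2.4) would give $u_j=M_jg$, where $g$ is obtained by stacking $g_1,\dots,g_j$. We say that $P_1,\dots,P_\ell$ *fit* $A$ if

$$N(M_j)\le2n^{1/p} \tag{3.4}$$

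for $j=1,\dots,\ell+1$.

Two consequences of the definitions will be used repeatedly. First, (3.4) implies $\|M_j\|_2\le\|\rho(M_j)\|_2\le2n$. The blocks of $M_{j+1}$ are the matrices $2^{j-i}E_j\cdots E_{i+1}$ for $0\le i\le j$, an empty product being $I$. Hence, if (3.4) holds for $M_{j+1}$, then

$$\|E_j\cdots E_{i+1}\|_2\le2n\,2^{i-j}\quad(0\le i\le j),\qquad \|P_jA\|_2\le1+n\le2n. \tag{3.5}$$

Second, (2.2) and the equivalence of the $p$-norm and the 2-norm allow us to write

$$D(v)=A\big(v+\delta(v)\big),\qquad \|\delta(v)\|_2\le\bar\nu\|v\|_2,\qquad \bar\nu=\kappa\sqrt n\,\nu=\frac{\gamma}{100n^{7/2}\ell^2}. \tag{3.6}$$

We now show that inexact products amount to a small change of the Gaussian vector $g$.

**Lemma 3.3** *Let $j\le\ell$, and suppose that $M_1,\dots,M_j$ satisfy (3.4). Then the vector $u_j$ of (2.4) satisfies*

$$u_j=M_j(g+f),\qquad D(u_j)=AM_j(g+f'), \tag{3.7}$$

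*where $\|f\|_2$ and $\|f'\|_2$ are at most $16\ell n^2\bar\nu\|g\|_2$.*

**Proof** Put $f_1=0$ and $f_{i+1}=-2P_iA\,\delta(u_i)$. By (3.6),

$$u_{i+1}=2E_iu_i+g_{i+1}+f_{i+1}.$$

Thus $u_i$ is $M_i$ times the vector obtained by stacking $g_1+f_1,\dots,g_i+f_i$.

Suppose that $\|f_t\|_2\le16n^2\bar\nu\|g\|_2$ for $t\le i$. Since $16\ell n^2\bar\nu\le1$, we get $\|u_i\|_2\le4n\|g\|_2$. If $i<j$, then (3.5) and (3.6) give $\|f_{i+1}\|_2\le16n^2\bar\nu\|g\|_2$. So these bounds hold for all $i\le j$.

Let $f$ be obtained by stacking $f_1,\dots,f_j$. The last block of $M_j$ is $I$, so we obtain $f'$ by adding $\delta(u_j)$ to the last block of $f$. Since $f_1=0$ and $\|\delta(u_j)\|_2\le4n\bar\nu\|g\|_2$, both norm bounds follow. □

The main step is the following. It requires no information about the correlations between the components of $M_jg$.

**Lemma 3.4** *Let $j\le\ell$, and fix $P_1,\dots,P_{j-1}$ such that $M_1,\dots,M_j$ satisfy (3.4). With probability at least $1-1/(2\ell)$ over the samples of stage $j$,*

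$$N(E_jM_j)\le\tfrac14N(M_j). \tag{3.8}$$

**Proof** Let $\xi_a$ and $\eta_b$ be the rows of $M_j$ and $AM_j$. They are nonzero because $M_j$ has rank $n$. Let $G$ be the $nj\times m$ matrix whose columns $g^{(s)}$ are the stacked Gaussian vectors drawn at stage $j$. These are new, so $G$ is independent of $M_j$.

The average $m^{-1}\sum_s\|g^{(s)}\|_2$ has expectation at most $\sqrt{n\ell}$ and Lipschitz constant $m^{-1/2}$. It exceeds $2\sqrt{n\ell}$ with probability at most $e^{-m/2}\le1/(4\ell)$. We assume that this does not happen, and that (3.2) holds for the $2n$ vectors $\xi_a,\eta_b$. The joint event has probability at least $1-1/(2\ell)$.

By Lemma 3.3,

$$\langle X_a-\xi_aG\rangle\le\sqrt{\pi/2}\cdot16\ell n^2\bar\nu\cdot2\sqrt{n\ell}\;\|\xi_a\|_2\le\frac\gamma2\|\xi_a\|_2,$$

and in the same way $\langle Y_b-\eta_bG\rangle\le\frac\gamma2\|\eta_b\|_2$. Put $W(c)=\sum_b|c_b|\,\|\eta_b\|_2$. Together with (3.2), these bounds give, for all $a$, $b$ and $c$,

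$$\Big|\,\Big\langle X_a-\sum_bc_bY_b\Big\rangle-\Big\|\xi_a-\sum_bc_b\eta_b\Big\|_2\,\Big|\le\gamma\big(\|\xi_a\|_2+W(c)\big), \tag{3.9}$$

$$\tfrac12\|\eta_b\|_2\le\langle Y_b\rangle\le\tfrac32\|\eta_b\|_2. \tag{3.10}$$

Fix $a$. Up to a positive factor, the objective function of (2.5) is

$$\phi(c)=\Big\langle X_a-\sum_bc_bY_b\Big\rangle+2\gamma\sum_b|c_b|\langle Y_b\rangle.$$

From (3.9) and (3.10), every $c$ satisfies

$$\phi(c)\ge\Big\|\xi_a-\sum_bc_b\eta_b\Big\|_2-\gamma\|\xi_a\|_2. \tag{3.11}$$

Let $c^*$ be row $a$ of $A^{-1}$. Then $\xi_a=\sum_bc_b^*\eta_b$, and so $\|\xi_a\|_2\le W(c^*)$. Hence (3.9) and (3.10) give $\phi(c^*)\le5\gamma W(c^*)$. The minimizer $\hat c$ of $\phi$ therefore satisfies

$$\Big\|\xi_a-\sum_b\hat c_b\eta_b\Big\|_2\le6\gamma W(c^*).$$

The vector on the left is row $a$ of $E_jM_j$. We have proved the componentwise inequality

$$\rho(E_jM_j)\le6\gamma\,|A^{-1}|\,\rho(AM_j). \tag{3.12}$$

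By Lemma 3.1, it follows that $N(E_jM_j)\le6\gamma n^\theta\kappa N(M_j)$, which is (3.8). □

**Theorem 3.5** *Let $\|A\|\,\|A^{-1}\|\le\kappa$, and let $D$ be an approximate product for $A$.*

*(a) Algorithm 2.1 evaluates $D$ at $O(\kappa^2n^{2\theta}\Lambda^3)$ vectors. With probability at least $1/2$, its output fits $A$.*

*(b) Suppose that $P_1,\dots,P_\ell$ fit $A$. For every $y$ and every approximate product $D'$ for $A$, the sweep (2.3) with $D'$ in place of $D$ gives*

$$\|y-Aw_\ell\|\le\tfrac1{16}\|y\|,\qquad \|y-D'(w_\ell)\|\le\tfrac18\|y\|. \tag{3.13}$$

**Proof** (a) We have $N(M_1)=n^{1/p}$. If (3.4) and (3.8) hold for $M_j$, then

$$N(M_{j+1})\le2N(E_jM_j)+N(I)\le2n^{1/p}.$$

By Lemma 3.4, the probability that (3.8) first fails at a given stage is at most $1/(2\ell)$. There are $\ell$ stages. The number of evaluations follows from (2.1).

(b) Write $D'$ in the form (3.6), and put $z_j=A^{-1}y-w_j$. Then

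$$z_j=E_jz_{j-1}+P_jA\,\delta(w_{j-1}).$$

We expand this recurrence and apply (3.5) to obtain

$$\|z_j\|_2\le2n\,2^{-j}\|z_0\|_2+8n^2\bar\nu\max_{i<j}\|w_i\|_2.$$

If $\|w_i\|_2\le3n\|z_0\|_2$ for all $i<j$, where $j\ge1$, it follows that

$$\|z_j\|_2\le\big(2n\,2^{-j}+24n^3\bar\nu\big)\|z_0\|_2\le(n+1)\|z_0\|_2. \tag{3.14}$$

Hence $\|w_j\|_2\le3n\|z_0\|_2$ as well. By induction, (3.14) holds for $j=\ell$. Returning to the $p$-norm, we find

$$\|y-Aw_\ell\|\le\kappa\sqrt n\,\big(2n\,2^{-\ell}+24n^3\bar\nu\big)\|y\|\le\Big(\frac1{32}+\frac1{100}\Big)\|y\|.$$

This proves the first inequality of (3.13). The second follows because $\|D'(w_\ell)-Aw_\ell\|\le\frac{17}{16}\nu\|y\|$. □

The theorem is also a result about linear equations. With exact products, matrices that fit $A$ solve $Aw=y$ for every right-hand side by iterative refinement. A relative residual $\epsilon$ then costs $O(\Lambda\log(2/\epsilon))$ products with $A$, and none with $A^T$.

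## 4. Global Convergence

We now return to Algorithm 2.2. Define

$$\Omega=\big\{x:\ \|F(x)\|\le\|F_1\|,\ \ \|x-x_1\|\le3\|F_1\|/\mu\big\}.$$

**Assumption 4.1**

*(a) $F$ is continuously differentiable, and $J$ has Lipschitz constant $L>0$ on $\mathbb R^n$. For $x\in\Omega$, the matrix $J(x)$ is nonsingular and $\|J(x)^{-1}\|\le1/\mu$.*

*(b) For $x\in\Omega$, $\|J(x)C\|\,\|(J(x)C)^{-1}\|\le\kappa$.*

*(c) $0<h\le\nu\mu/L$.*

For $x\in\Omega$, Taylor's formula and part (a) give

$$\|D_k(v)-J(x)Cv\|\le L\Big(\frac h2+\|x_k-x\|\Big)\|Cv\|\le\frac L\mu\Big(\frac h2+\|x_k-x\|\Big)\|J(x)Cv\|.$$

Therefore

$$D_k\text{ is an approximate product for }J(x)C\quad\text{if }x\in\Omega\text{ and }\|x_k-x\|\le\frac{\nu\mu}{2L}. \tag{4.1}$$

**Lemma 4.2** *Let Assumption 4.1 hold, and suppose that Step 3 is entered at $x_k\in\Omega$. Conditionally on the past, the expected number of calls of Algorithm 2.1 before (2.7) holds is at most 2. The resulting direction satisfies*

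$$\|F_k+J_kd_k\|\le\tfrac14\|F_k\|,\qquad \|d_k\|\le\frac5{4\mu}\|F_k\|. \tag{4.2}$$

**Proof** By (4.1) with $x=x_k$ and Theorem 3.5, each call gives matrices that fit $J_kC$ with conditional probability at least $1/2$. Such matrices pass the test (2.7). This proves the first statement.

Whenever (2.7) holds, for any matrices, (2.2) gives $(1-\nu)\|J_kd_k\|\le\frac98\|F_k\|$. Since $\nu\le1/10$, we obtain $\|J_kd_k\|\le\frac54\|F_k\|$ and

$$\|F_k+J_kd_k\|\le\big(\tfrac18+\tfrac54\nu\big)\|F_k\|.$$

These two inequalities imply (4.2). □

**Theorem 4.3** *Under Assumption 4.1, the following statements hold with probability one. All iterates of Algorithm 2.2 lie in $\Omega$. If $\epsilon>0$, the algorithm stops after $O(K+\log(2/\epsilon))$ iterations. If $\epsilon=0$, it either stops at a zero of $F$ or converges to one.*

**Proof** Suppose that $x_k\in\Omega$. If the step is accepted, (2.8) and (4.2) give

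$$\|s_k\|\le\frac5{4\mu}\alpha_k\|F_k\|\le\frac5{2\mu}\big(\|F_k\|-\|F_{k+1}\|\big).$$

By induction, all iterates lie in $\Omega$, Step 3 always terminates with probability one, and

$$\|x_k-x_i\|\le\frac5{2\mu}\|F_i\|\qquad\text{for }k\ge i. \tag{4.3}$$

Taylor's formula and (4.2) show that

$$\|F(x_k+s_k)\|\le\big(1-\tfrac34\alpha_k\big)\|F_k\|+\frac L2\|s_k\|^2,$$

and hence

$$r_k\ge\frac34-\frac{5L}{8\mu}\|s_k\|.$$

Let $\Delta_*=\mu/(5L)$. Every step with $\|s_k\|\le2\Delta_*$ is accepted, so $\Delta_k\ge\Delta_*$ for all $k$. Using (4.2) again, we see that each accepted step satisfies

$$\|F_k\|-\|F_{k+1}\|\ge\frac12\min\Big\{\|F_k\|,\ \frac{4\mu^2}{25L}\Big\}. \tag{4.4}$$

At most $25K/2$ accepted steps start from a residual of at least $4\mu^2/(25L)$. Every other accepted step at least halves the residual. If $\epsilon>0$, the number of accepted steps is therefore at most $25K/2+\lceil\log_2(1/\epsilon)\rceil$.

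Suppose that at some time $S$ steps have been accepted and $R\ge1$ have been rejected. After the first rejection, the radius is at most $5\|F_1\|/(8\mu)=\frac{25}8K\Delta_*$. An acceptance doubles the radius, and a rejection at least halves it. Consequently

$$\Delta_*\le\tfrac{25}8K\Delta_*\,2^{S-R+1},$$

which gives $R\le S+1+4K$. This proves the bound on the number of iterations.

If $\epsilon=0$ and the algorithm does not stop, the same inequality shows that infinitely many steps are accepted. Then $\|F_k\|\to0$ by (4.4), and the iterates converge by (4.3). □

## 5. Local Convergence

Near the solution, the matrices $P_j$ no longer have to be replaced. The cost of constructing them is therefore bounded independently of $\epsilon$.

**Lemma 5.1** *Let Assumption 4.1 hold. Suppose that*

$$\|F_i\|\le\frac{\nu\mu^2}{5L}, \tag{5.1}$$

*and that a call of Algorithm 2.1 at $x_i$ returns matrices that fit $J_iC$. Then Algorithm 2.1 is never called again. Each later iteration uses at most $\ell+1$ function values and at least halves the residual.*

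**Proof** By (4.3) and (5.1), $\|x_k-x_i\|\le\nu\mu/(2L)$ for all $k\ge i$. By (4.1), every such $D_k$ is an approximate product for the one matrix $J_iC$. Theorem 3.5(b) shows that (2.7) always holds.

Moreover, (4.2) gives $\|d_k\|\le\nu\mu/(4L)\le\Delta_*$. So $\alpha_k=1$, the step is accepted, and the residual is at least halved. Since $D_k(0)=0$, the sweep and the test together use at most $\ell$ values. The trial point uses one more. □

We can now prove the main result.

**Theorem 5.2** *Under Assumption 4.1, with $0<\epsilon<1$, Algorithm 2.2 finds a point satisfying $\|F(x)\|\le\epsilon\|F(x_1)\|$ with probability one. The expected number of function values is*

$$O\big((K+\Lambda)\,\kappa^2n^{2\theta}\Lambda^3+\Lambda\log(1/\epsilon)\big). \tag{5.2}$$

*In particular, for $p=1$ and $p=\infty$ it is $O\big((K+\Lambda)\kappa^2\Lambda^3+\Lambda\log(1/\epsilon)\big)$.*

**Proof** Step 3 is entered from Step 2 at most once for each distinct iterate. By (4.4), at most $25K/2+\lceil\log_2(1/\nu)\rceil$ of these entries occur at points that violate (5.1). By Lemma 4.2, each of them causes at most two calls of Algorithm 2.1 in expectation.

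Now consider the calls made at points that satisfy (5.1). Each gives fitting matrices with conditional probability at least $1/2$. By Lemma 5.1, the first call that does so is the last call. The expected number of these calls is therefore at most 2.

Thus Algorithm 2.1 is called $O(K+\Lambda)$ times in expectation. Each call, with the sweep that follows it, costs $O(\kappa^2n^{2\theta}\Lambda^3)$ values. Apart from this, an iteration uses at most $\ell+1$ values. Theorem 4.3 now gives (5.2). □

The bound on the condition number can be dropped at the price of one difference Jacobian.

**Corollary 5.3** *Suppose that Assumption 4.1(a) holds and that $K$ is known. Set $\kappa=18(K+1)^2$, and choose $h$ as in Assumption 4.1(c). Let $B$ be the forward difference Jacobian at $x_1$ with step $h$. Then $B$ is nonsingular, and Algorithm 2.2 with $C=B^{-1}$ reduces the residual by the factor $\epsilon\in(0,1)$ with an expected total of*

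$$n+O\big((K+\Lambda)(K+1)^4n^{2\theta}\Lambda^3+\Lambda\log(1/\epsilon)\big) \tag{5.3}$$

*function values. For fixed $p\ne2$, $K$ and $\epsilon$, this is $(1+o(1))n$ as $n\to\infty$, however large $\|J\|$ may be.*

**Proof** Each column of $B-J_1$ has norm at most $Lh/2$. Hence $\|B-J_1\|\le nLh/2\le\mu/2$, and $\|B^{-1}\|\le2/\mu$. For $x\in\Omega$ we have $\|J(x)-B\|\le\mu(3K+\frac12)$. It follows that

$$\|J(x)B^{-1}\|\le6K+2,\qquad \|BJ(x)^{-1}\|\le3K+\tfrac32.$$

So Assumption 4.1(b) holds, and Theorem 5.2 applies. □

## 6. Lower Bounds

In this section, a *method* is any procedure that chooses points one after another and receives the exact value of $F$ at each. Its final answer is counted as one of the points. We use only affine maps $F(x)=Ax-y$, for which $L$, and hence $K$, can be taken arbitrarily small.

Both examples have the same form. Let $U\in\mathbb R^{n\times T}$ and $V\in\mathbb R^{T\times n}$ satisfy $VU=I$, and let $Q\in\mathbb R^{T\times T}$ be nonsingular. Define

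$$A=I+U(Q-I)V,\qquad F(x)=Ax-Ue_1. \tag{6.1}$$

Direct multiplication gives

$$A^{-1}=I+U(Q^{-1}-I)V,\qquad VF(x)=QVx-e_1. \tag{6.2}$$

We first show that the exponent in (5.2) cannot be reduced. There is nothing to prove when $\theta=0$. For other $p$, we place the known Euclidean example, a random orthogonal matrix, on a complemented subspace that is nearly Euclidean. Such subspaces are classical; see Figiel, Lindenstrauss and Milman (1977).

**Theorem 6.1** *Let $1<p<\infty$ and $q=1/\theta$. For every randomized method in dimension $n$, there is an affine map with $\|A\|\,\|A^{-1}\|\le289q$ such that, with probability at least $1/2$, none of the first $\lfloor n^{2\theta}/100\rfloor$ points satisfies*

$$\|F(x)\|\le\frac{\|F(0)\|}{16\sqrt q}. \tag{6.3}$$

**Proof** Put $t=\lfloor n^{2\theta}/100\rfloor$ and $T=\lfloor n^{2\theta}/16\rfloor$. We may assume that $t\ge1$. Then $n\ge100$ and $T\ge5t$. Note that $q\ge2$, and that $q$ is either $p$ or its conjugate exponent.

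Let $U$ be an $n\times T$ standard Gaussian matrix. We use two known estimates. Chevet's inequality, in the form of Gordon (1985), gives

$$\mathbb E\|U\|_{2\to q}\le\sqrt T+\mathbb E\|g\|_q\le\big(\tfrac14+\sqrt q\big)n^{1/q},$$

where $g$ is standard Gaussian in $\mathbb R^n$. The smallest singular value satisfies

$$\Pr\big(\sigma_{\min}(U)\le\sqrt n-\sqrt T-s\big)\le e^{-s^2/2}$$

for $s>0$ (Davidson and Szarek (2001), Theorem II.13). Take $s=\sqrt n/4$, and apply Markov's inequality to the first estimate. We can then fix a matrix $U$ with $\|U\|_{2\to q}\le4\sqrt q\,n^{1/q}$ and $\sigma_{\min}(U)\ge\sqrt n/2$.

Its pseudoinverse $V$ satisfies $\|V\|_{q\to2}\le2n^{-1/q}$. If $p<2$, replace $(U,V)$ by $(V^T,U^T)$. In both cases,

$$VU=I,\qquad \|U\|_{2\to p}\|V\|_{p\to2}\le8\sqrt q. \tag{6.4}$$

Let $Q$ be a uniformly distributed orthogonal matrix. By (6.1), (6.2) and (6.4), both $\|A\|$ and $\|A^{-1}\|$ are at most $17\sqrt q$. Moreover, (6.3) implies

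$$\|QVx-e_1\|_2\le\tfrac12. \tag{6.5}$$

Fix the random choices of the method. A value $F(x)$ is determined by the single product $Q(Vx)$. We orthonormalize the vectors $Vx$ as they occur, and supply an arbitrary new direction whenever one of them depends on its predecessors. This gives orthonormal vectors $v_1,\dots,v_t$, where $v_i$ is determined by $Qv_1,\dots,Qv_{i-1}$.

Given these earlier products, $Qv_i$ is uniformly distributed on the unit sphere of their orthogonal complement. Hence the span of $Qv_1,\dots,Qv_t$ is a uniformly distributed $t$-dimensional subspace of $\mathbb R^T$. If $\Pi$ is the orthogonal projection onto it, then $\mathbb E\|\Pi e_1\|_2^2=t/T$.

If one of the first $t$ points satisfies (6.5), then $\|\Pi e_1\|_2^2\ge3/4$. This has probability at most $4t/(3T)<1/2$. Averaging over the random choices of the method, we find a fixed $Q$ with the required property. □

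The same argument shows that, for $p=1$ and $p=\infty$, the cost must grow with $\kappa$. Take $T=\min\{n,\lfloor\kappa\rfloor\}$ and $A=\operatorname{diag}(Q,I)$, whose condition number is at most $T$. Let $y=e_1$ if $p=1$, and $y=e_1+\dots+e_T$ if $p=\infty$. Any point with $\|F(x)\|\le\|y\|/2$ has relative Euclidean residual at most $1/2$ in the first $T$ equations. Finding such a point with probability $1/2$ for every $Q$ therefore requires at least $3T/8$ values.

Finally, we show that the polylogarithmic bound depends on randomization. The proof uses a resisting oracle in the manner of Nemirovsky and Yudin (1983).

**Theorem 6.2** *Let $1\le p\le\infty$ and $n\ge4$. For every deterministic method, there is an affine map with $\|A\|\,\|A^{-1}\|\le9$ such that each of the first $\lfloor\sqrt n\rfloor-1$ points satisfies $\|F(x)\|\ge\|F(0)\|=1$.*

**Proof** Let $T=\lfloor\sqrt n\rfloor$, and choose $T$ disjoint blocks of $T$ coordinates. Let $Q$ be the cyclic shift, with $Qe_j=e_{j+1}$ and $Qe_T=e_1$.

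We shall choose vectors $u_j$ and $v_j$ supported on block $j$, such that $\|u_j\|=1$, $v_j$ has dual norm one, and $v_j^Tu_j=1$. Let $U$ have the columns $u_j$, and let $V$ have the rows $v_j^T$. Then $VU=I$, and both matrices have $p$-norm one. By (6.1) and (6.2), $\|A\|\le3$ and $\|A^{-1}\|\le3$.

Let $u_1=v_1$ be a coordinate vector of the first block. Suppose that the method has chosen its $t$th point $x^{(t)}$, where $t<T$. Since a block has more than $t$ coordinates, we can choose $v_{t+1}$ orthogonal to $x^{(1)},\dots,x^{(t)}$. We then choose a corresponding $u_{t+1}$ and return the value

$$x^{(t)}+\sum_{j=1}^t\big(v_j^Tx^{(t)}\big)(u_{j+1}-u_j)-u_1.$$

Every $v_j$ with $j>t$ is orthogonal to $x^{(t)}$. So the returned value equals $F(x^{(t)})$ for the final map (6.1). By (6.2),

$$v_1^TF(x^{(t)})=v_T^Tx^{(t)}-1=-1,$$

and hence $\|F(x^{(t)})\|\ge1$. □

## 7. Discussion

For well-conditioned square systems, we have determined the power of $n$ in the number of function values that a randomized method needs in each $p$-norm. In the 1-norm and the $\infty$-norm, a Newton step can be replaced by polylogarithmically many values. No deterministic difference, secant or Krylov method can match this in the worst case.

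The results count function values in exact arithmetic. By (2.1), the products need only $O(\Lambda)$ correct digits, but we have not analysed rounding errors in the other operations. Each call of Algorithm 2.1 solves $n\ell$ linear programs. The constants in (2.1) are large, and the bound improves on differences only for very large $n$. We make no claim about practical performance.

Three questions remain open. For $p=1$ and $p=\infty$, the upper bound is quadratic in $\kappa$, while the lower bound is linear. Our lower bounds use affine maps, so they do not show that the factors $K$ and $n^{2\theta}$ must multiply. Finally, it would be useful to identify the quantity that replaces $n^{2\theta}$ for an arbitrary norm. The proof of Theorem 6.1 suggests the largest dimension of a well complemented, nearly Euclidean subspace.
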